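\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\In}{\mathsf{In}}
\newcommand{\Out}{\mathsf{Out}}

\title{The Price of Bias in Agnostic ReLU Regression\\ Beyond Gaussian Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Awasthi, Tang and Vijayaraghavan showed that gradient descent learns a ReLU to error $O(\OPT)$ under any regular marginal, provided the bias is bounded by a constant $B$. For the Gaussian marginal, later algorithms removed the dependence on $B$. We show that it cannot be removed for regular marginals. Every polynomial time learner, proper or not, loses a factor $e^{\Omega(B^2)}$, and gradient descent matches this up to the constant in the exponent. The lower bound is unconditional for statistical query algorithms, and holds for all algorithms if sparse noisy parities are hard. More generally, suppose that two-dimensional projections may exceed the Gaussian density by a factor $\Lambda(t)$ at distance $t$ from the origin. We prove that the best approximation ratio is then polynomial in $\Lambda(\Theta(B))$. Thus a guarantee independent of the bias is possible exactly when $\Lambda$ is bounded.
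\end{abstract}

\section{Introduction}

Fitting a single ReLU to arbitrary labels is a basic test of our understanding of non-convex learning. Many guarantees for this problem are proved first for Gaussian inputs, and then extended to inputs whose low-dimensional projections are well behaved. In this work we show that this extension fails for ReLUs with a large bias, and we measure by how much.

Let $D$ be a distribution over $(x,y)\in\R^d\times\R$ with $d\ge2$, and let $\sigma(z)=\max(z,0)$. The loss of a hypothesis $h$ is $L(h)=\E(h(x)-y)^2$, and $L(w,b)$ denotes the loss of $x\mapsto\sigma(w^\top x+b)$. For a bias bound $B\ge1$, put
\[
\OPT=\min\{L(w,b):\ 1\le\norm{w}\le2,\ |b|\le B\}.
\]
A learner \emph{achieves ratio $\alpha$} if, given $B$, $\eps$ and access to $D$, it outputs with probability at least $1/2$ a hypothesis with $L(h)\le\alpha\cdot\OPT+\eps$. It is \emph{proper} if $h$ is a ReLU, with any weights and bias.

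Awasthi, Tang and Vijayaraghavan~\cite{ATV23} proved that gradient descent achieves a constant ratio when $B$ is a constant. Their result covers the Gaussian and a broad class of \emph{$O(1)$-regular} marginals, defined by conditions on one- and two-dimensional projections. In the Gaussian case the restriction on the bias turned out to be a limitation of the algorithm. Other methods achieve a constant ratio for every $B$~\cite{GV25,ZWDD25}, and even any fixed ratio above one~\cite{LWY26}. It is natural to expect the same for regular marginals. To our knowledge, the only lower bound in terms of the bias is for correlational queries~\cite{GV25}, and the Gaussian algorithms already circumvent it.

\subsection{Our Results}

We show that for regular marginals the restriction on the bias is necessary. To locate the obstruction, we grade marginals by their distance from the Gaussian. An \emph{envelope} is a nondecreasing function $\Lambda:[0,\infty)\to[2,\infty)$ such that $\Lambda(t)e^{-t^2/8}$ is nonincreasing. Let $\G(\Lambda)$ be the class of marginals whose projection onto every two-dimensional subspace has a density $f$ with
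\begin{equation}\label{eq:class}
\tfrac12\,\varphi_2(z)\le f(z)\le\Lambda(\norm{z})\,\varphi_2(z),
\end{equation}
where $\varphi_2$ is the standard Gaussian density in the plane. These marginals are sub-Gaussian, approximately isotropic and anti-concentrated.

\begin{theorem}[Lower bound for all learners]\label{thm:main}
For every integer $a\ge1$ there is $c>0$ such that the following holds for every unbounded envelope $\Lambda$, every sufficiently large $B$, and $\eps=e^{-B^2}$. No learner for marginals in $\G(\Lambda)$ achieves ratio $\Lambda(B/2)^{c}$
\begin{enumerate}
\item[(a)] with $O(d^a)$ statistical queries of tolerance $\Omega(d^{-a})$, or
\item[(b)] in time $O(d^a)$, if sparse noisy parities are hard (Hypothesis~\ref{hyp:parity}).
\end{enumerate}
This remains true if the labels lie in $[0,1]$ and the marginal is $O(1)$-regular and known to the learner.
\end{theorem}

The constants in $O(d^a)$ and $\Omega(d^{-a})$ may depend arbitrarily on $B$ and $\eps$. For $\Lambda(t)=2e^{t^2/8}$, the theorem says that each polynomial time learner has ratio $e^{\Omega(B^2)}$ on regular marginals. On this class gradient descent achieves ratio $e^{O(B^2)}$, as one sees by tracking constants in the argument of~\cite{ATV23} (Appendix~\ref{app:gd}). So gradient descent depends optimally on the bias, up to the constant in the exponent.

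The exponent $c$ in Theorem~\ref{thm:main} is of order $1/(a\log 2a)$, so it shrinks as the learner gets more time. For proper learners we obtain an absolute exponent, from a worst-case assumption.

\begin{theorem}[Lower bound for proper learners]\label{thm:proper}
Let $\Lambda$ be a computable unbounded envelope. Under Gap-ETH, no proper learner for $\G(\Lambda)$ with running time $g(B,\eps)\cdot d^{O(1)}$, for any function $g$, achieves ratio $\Lambda(B/2)^{1/100}$ for all large $B$. If $\Lambda(t)=2e^{\delta t^2}$, then ETH suffices to rule out running time $\mathrm{poly}(d,B,1/\eps)$.
\end{theorem}

\subsection{A Matching Algorithm}

A polynomial in $\Lambda$ is also an upper bound, with no further dependence on the bias.

\begin{theorem}\label{thm:alg}
There are an absolute constant $C$ and a proper learner with the following guarantee. For every envelope $\Lambda$, every unknown marginal in $\G(\Lambda)$ and labels with $|y|\le B_Y$, the learner, given $\Lambda(2B)$ and $B_Y$, achieves ratio $\Lambda(2B)^{C}$ in time $\mathrm{poly}(d,B,\Lambda(2B),B_Y,1/\eps)$.
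\end{theorem}

Hence $\G(\Lambda)$ admits a ratio independent of $B$ if and only if $\Lambda$ is bounded. Any excess over the Gaussian density that grows with the distance, however slowly, rules it out. The three theorems give the following examples.
\begin{center}
\begin{tabular}{lcccc}
\toprule
$\Lambda(t)$ & constant & $2+\ln(1+t^2/8)$ & $2+t^2/4$ & $2e^{\delta t^2}$, $0<\delta\le1/8$\\
\midrule
Best ratio as $B\to\infty$ & $O(1)$ & $(\log B)^{\Theta(1)}$ & $B^{\Theta(1)}$ & $e^{\Theta(\delta B^2)}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Related Work}

Without bias, a constant ratio is achievable under log-concave and other well-behaved marginals~\cite{DGKKS20,WZDD23}. The work of~\cite{ATV23} treats moderate bias. The algorithms of~\cite{GV25,ZWDD25,LWY26} for arbitrary bias assume an exactly Gaussian marginal. For halfspaces, arbitrary thresholds can be handled under Gaussian~\cite{DKS18} and log-concave~\cite{Zhe26} marginals. Our algorithm uses several ideas from this literature. It thresholds the labels to find a direction, as in~\cite{GKK19,GV25}, and it localizes near the threshold, as in~\cite{DKS18}. It also controls the covariates before running least absolute deviation regression, as in~\cite{PJL20}.

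Under the Gaussian, error $\OPT+\eps$ is hard to achieve~\cite{GKK19,DKZ20,DKR23}, but these results do not exclude a constant ratio. The closest lower bounds to ours are the correlational bound of~\cite{GV25} and the result of~\cite{DKMR22}, which excludes every constant ratio when the marginal need not be regular. Our bounds apply to general algorithms and to nearly Gaussian marginals at once, and they are tight up to a polynomial.

The proof of Theorem~\ref{thm:main} uses Daniely's idea~\cite{Dan16} of computing a parity on typical inputs by a polynomial of much lower degree. The proof of Theorem~\ref{thm:proper} starts from a theorem of Dinur and Manurangsi~\cite{DM18}. It decodes labels from large weights, as is common in hardness proofs for halfspaces~\cite{FGRW12}. For halfspaces with a margin, a polynomial hardness factor for proper learners was proved in~\cite{DKM19} under the Sliding Scale Conjecture. We do not need that conjecture.

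\section{Preliminaries}

We write $\varphi$ for the standard Gaussian density on $\R$ and $\gamma$ for the standard Gaussian measure in any dimension. The letter $C$ denotes an absolute constant that may change from line to line. A random vector $x$ is \emph{$M$-sub-Gaussian} if $\E e^{\lambda^\top x}\le e^{M^2\norm{\lambda}^2/2}$ for all $\lambda$. We write $L_P$ for the loss under a distribution $P$. Our reductions draw Gaussian and uniform variables, and as usual we ignore their rounding.

\paragraph{Regular marginals.} The definition in~\cite{ATV23} asks for the following, uniformly over orthonormal $u,u'$.
\begin{enumerate}
\item[(i)] $\E(u^\top x)^2=\Theta(1)$ and $\E(u^\top x)^4=O(1)$.
\item[(ii)] The density of $u^\top x$ is $O(1)$.
\item[(iii)] $\E\sigma(u^\top x+b)\ge\beta_0(|b|)$ for a fixed positive function $\beta_0$.
\item[(iv)] $\E[\sigma(u^\top x)\mid u'^\top x]=\Omega(\E\sigma(u^\top x))$, except with probability $o(1)$.
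\end{enumerate}
By~\eqref{eq:class} and $\Lambda(t)\le\Lambda(0)e^{t^2/8}$, every marginal in $\G(\Lambda)$ satisfies (i)--(iii) with constants that depend only on $\Lambda(0)$. Our hard marginals also satisfy (iv), with exceptional probability at most $2e^{-B^2/3}$.

\paragraph{Statistical queries.} A query of tolerance $\tau$ is a function of $(x,y)$ with values in $[-1,1]$. The oracle may return any number within $\tau$ of its expectation.

\paragraph{Hardness assumptions.} All assumptions, including ETH and Gap-ETH, refer to randomized algorithms. For $z\in\{\pm1\}^n$ let $z_S=\prod_{i\in S}z_i$. The following is a decision form of the assumption, used in~\cite{KK14,GKK19}, that $k$-sparse noisy parities take time $n^{\Omega(k)}$. Note that $\nu$ does not depend on the noise rate.

\begin{hypothesis}\label{hyp:parity}
There is $\nu>0$ such that for all fixed $k$ and $\lambda\in(0,1/2)$, no algorithm running in time $O(n^{\nu k})$ distinguishes the following two sources with constant advantage. Both output independent labeled examples with $z$ uniform in $\{\pm1\}^n$. In the first, the label is $z_S$ flipped with probability $\lambda$, for an unknown set $S$ of size $k$. In the second, it is a uniformly random sign.
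\end{hypothesis}

A \emph{complete 2-CSP} has $k$ variables over an alphabet $\Sigma$, and a relation $R_e\subseteq\Sigma^2$ for every pair $e$ of variables. Its value is the largest fraction of relations satisfied by one assignment.

\begin{fact}[{\cite[Theorems 1 and 2]{DM18}}]\label{fact:csp}
Under Gap-ETH, for any function $g$, no algorithm running in time $g(k)(k|\Sigma|)^{O(1)}$ distinguishes complete 2-CSPs of value $1$ from those of value less than $2^{(\log k)^{3/4}}/k$. Under ETH, no polynomial time algorithm does so.
\end{fact}

\paragraph{Robust mean estimation.} Our algorithm uses one black box.

\begin{fact}[\cite{DKKLMS17}]\label{fact:mean}
There are a constant $c_0>0$ and a polynomial time algorithm with the following guarantee. It receives $\mathrm{poly}(d)$ samples from a distribution with covariance at most $s^2I$, of which a $c_0$ fraction have been replaced arbitrarily. With probability $9/10$ it outputs a vector within $Cs$ of the mean.
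\end{fact}

\section{Analysis of the Hard Instances (Proof of Theorem~\ref{thm:main})}\label{sec:main}

\paragraph{Challenges in staying close to the Gaussian.} Hard combinatorial instances have discrete and strongly correlated features, which~\eqref{eq:class} forbids. Mixing them with a Gaussian is not enough, since the Gaussian points need labels that fit the target without revealing it. A large bias solves the second problem. The target is almost zero on the Gaussian part, so we can label that part by zero and place the hard instance near the threshold. The remaining task is to keep \emph{every} projection below the envelope. We cannot lose any factor of $B$ or $d$ here, since $\Lambda$ may grow arbitrarily slowly.

Two lemmas accomplish this. The first makes any Boolean vector sub-Gaussian, while changing each coordinate only rarely. Call $i$ an \emph{outlier} if $\xi_i\ne1$ below.

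\begin{lemma}[Centering by rare outliers]\label{lem:center}
Let $r\in\{0,1\}^N$ be any random vector and let $\eta\in(0,1/2]$. Independently of $r$ and of each other, let $\xi_i=1$ with probability $1-\eta$ and $\xi_i=1-1/\eta$ otherwise. Then $r\circ\xi=(r_i\xi_i)_i$ is $(1/\eta)$-sub-Gaussian.
\end{lemma}
\begin{proof}
Given $r$, the coordinates are independent, have mean zero, and lie in intervals of length $1/\eta$. Apply Hoeffding's lemma.
\end{proof}

The second lemma hides a sub-Gaussian instance in the Gaussian tail. Let $M,N\ge2$. Let $P$ be a distribution over $(x',y')\in\R^N\times[0,1]$ in which $x'$ is $M$-sub-Gaussian. Set
\[
\beta=B-1,\quad \rho=M^{-3},\quad \theta=\frac1{2M^2\beta},\quad \mu=\frac{M^6\varphi(\beta)}{\beta},\quad \omega=\mu\theta^2=\frac{M^2\varphi(\beta)}{4\beta^3}.
\]
The \emph{embedding} of $P$ is the following distribution $D$ in dimension $d=N+1$. With probability $1-\mu$, draw $x\sim\gamma$ and set $y=0$. With probability $\mu$, draw independent $(x',y')\sim P$, $G\sim\gamma$ and $U$ uniform in $[0,1]$, and output the \emph{cluster point}
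\begin{equation}\label{eq:cluster}
x=(X_0,X)=\Big(\beta+\frac{\rho U}{\beta},\ \frac{x'}{2M}+\rho G\Big),\qquad y=\theta y'.
\end{equation}

\begin{lemma}[Embedding in the tail]\label{lem:embed}
Let $B$ be sufficiently large in terms of $\Lambda(0)$, and suppose $5M^{15}\le\Lambda(B/2)$.
\begin{enumerate}
\item[(a)] The marginal of $D$ lies in $\G(\Lambda)$ and is $O(1)$-regular.
\item[(b)] If $\norm{u},|b'|\le M$, then $\OPT\le C\omega\,(L_P(u,b')+M^{-2})$.
\item[(c)] Every hypothesis satisfies $L(h)\ge\omega\,\E(h(X_0,X)/\theta-y')^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $5M^{15}\le\Lambda(0)e^{B^2/32}$, so $\mu\le e^{-B^2/3}\le1/2$. This gives the lower bound in~\eqref{eq:class}.

For the upper bound, let $Z$ be a two-dimensional projection of $x'/(2M)$. With $g$ standard Gaussian in the plane,
\[
\E e^{\norm{Z}^2}=\E e^{\sqrt2\,g^\top Z}\le\E e^{\norm{g}^2/4}=2 .
\]
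Since $\norm{z}^2/2\le\norm{Z}^2+\norm{z-Z}^2$, the same projection of $X$ has density
\[
\varphi_2(z)\,\rho^{-2}\,\E\exp\Big(\frac{\norm{z}^2}2-\frac{\norm{z-Z}^2}{2\rho^2}\Big)\le2M^6\varphi_2(z).
\]
The variable $X_0$ is independent of $X$. On its support $[\beta,\beta+\rho/\beta]$, its density multiplied by $\mu$ equals $M^9\varphi(\beta)\le2M^9\varphi(x_0)$.

Now let $\Pi$ be the projection onto any plane in $\R^{N+1}$. Then $\Pi(X_0,X)$ depends only on $X_0$ and on one two-dimensional projection of $X$. By the two bounds above, the cluster contributes at most
\[
4M^{15}\,\varphi_2(z)\cdot\Pr_{x\sim\gamma}[x_0\ge\beta\mid\Pi x=z]
\]
to the density $f(z)$ of $\Pi x$. If $\norm{z}\ge B/2$, this gives $f/\varphi_2\le5M^{15}\le\Lambda(\norm{z})$. If $\norm{z}<B/2$, the conditional law of $x_0$ is Gaussian with mean at most $B/2$ and variance at most one. Then
\[
f/\varphi_2\le1+\Lambda(0)\,e^{B^2/32-(B/2-1)^2/2}\le2\le\Lambda(\norm{z}).
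\]

It remains to check (iv). Write the density of $u'^\top x$ as $(1-\mu)\varphi+\mu f_1$. The set where $\mu f_1>\varphi$ has probability at most $2\mu$. Outside this set the Gaussian part has conditional weight at least $1/4$, so $\E[\sigma(u^\top x)\mid u'^\top x]\ge\varphi(0)/4$.

(b) Take $w=(1,u/(M\beta))$ and $b=-\beta+\theta b'$. Then $1\le\norm{w}^2\le1+\beta^{-2}$ and $|b+\beta|\le1/(4\beta)$, so $(w,b)$ is feasible. On the cluster,
\[
w^\top x+b=\theta\Big(u^\top x'+b'+\frac2M\Big(U+\frac{u^\top G}M\Big)\Big).
\]
Since $\sigma$ is $1$-Lipschitz, the cluster contributes at most $\omega(2L_P(u,b')+CM^{-2})$ to the loss. The threshold $t=-b/\norm{w}$ is at least $\beta-1/\beta$. Hence the Gaussian part contributes at most
\[
\norm{w}^2\varphi(t)\int_0^\infty s^2e^{-ts}\,ds\le\frac{C\varphi(\beta)}{\beta^3}\le\frac{C\omega}{M^2}.
\]

(c) Keep only the loss on the cluster.
\end{proof}

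\subsection{Main proof strategy}

Lemma~\ref{lem:embed} needs only $\Lambda(B/2)\ge\mathrm{poly}(M)$. So it suffices to find a hard instance in which a ReLU has loss $M^{-\Omega(1)}$. We use a parity of size $k=2Km$, with monomials of degree at most $4m$ as features. The integer $K\ge2$ controls the running time that we rule out, and $m$ controls the ratio.

Draw $z\in\{\pm1\}^n$ uniformly. Let $r(z)$ list the bits $\one\{z_T=1\}$ and $\one\{z_T=-1\}$ for all $T\subseteq[n]$ with $1\le|T|\le4m$. For a set $S$ of size $k$, let $P_S$ be the law of
\[
x'=r(z)\circ\xi,\qquad y'=\frac{1+z_S}2,\qquad\text{with }\eta=e^{-m/K}(2K)^{-4m}.
\]
Put $M=K^{23m}\ge1/\eta$. By Lemma~\ref{lem:center}, $x'$ is $M$-sub-Gaussian. Its law does not depend on $S$.

\begin{lemma}[A ReLU fits the parity]\label{lem:fit}
There are $u,b'$ with $\norm{u},|b'|\le M$ such that $\sigma(u^\top x'+b')$ always lies in $[0,1]$, and equals $y'$ except with probability $3e^{-m/K}$.
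\end{lemma}
\begin{proof}
Let $q$ be the polynomial of degree at most $2m$ with $q(j)=j\bmod2$ for all integers $j$ with $|j-Km|\le m$. By Lagrange's formula, on $[0,k]$ we have
\[
|q|\le\sum_{i=0}^{2m}\frac{k^{2m}}{i!\,(2m-i)!}=\frac{(2k)^{2m}}{(2m)!}\le(2eK)^{2m}.
\]
Let $j(z)$ count the $i\in S$ with $z_i=-1$, and set $Q(z)=1-q(j(z))^2\le1$. Then $Q=y'$ whenever $|j(z)-Km|\le m$. By Hoeffding's inequality this fails with probability at most $2e^{-m/K}$.

Expand $Q=\sum_Tc_Tz_T$. There are at most $(ek/4m)^{4m}\le(2K)^{4m}$ terms, and $|c_T|\le\max|Q|\le(2eK)^{4m}$. For $T\ne\emptyset$, substitute $c_Tz_T=2|c_T|\one\{z_T=\mathrm{sign}\,c_T\}-|c_T|$. This gives $Q=u^\top r(z)+b'$, where $u\ge0$ has at most $(2K)^{4m}$ nonzero entries and $\norm{u},|b'|\le2(2K)^{4m}(2eK)^{4m}\le M$.

Outliers only decrease coordinates, so $u^\top x'+b'\le Q\le1$. The first inequality is an equality unless the support of $u$ contains an outlier, which has probability at most $e^{-m/K}$.
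\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $K=7a$ for part (a) and $K=\max\{7a,\lceil2(a+2)/\nu\rceil\}$ for part (b). Let $m$ be the largest integer with $5K^{345m}\le\Lambda(B/2)$, and let $D_S$ be the embedding of $P_S$. Since $\Lambda$ is unbounded, $m\ge\ln\Lambda(B/2)/(400\ln K)$ for large $B$. With $c=1/(800K\ln K)$ we get $\Lambda(B/2)^c\le e^{m/2K}$. Lemmas~\ref{lem:embed} and~\ref{lem:fit} give $\OPT\le C\omega e^{-m/K}$. So for large $B$, a successful learner outputs $h$ with
\begin{equation}\label{eq:success}
L(h)\le C\omega e^{-m/2K}+e^{-B^2}\le\omega/20 .
\end{equation}
Let $\tilde h$ be $h/\theta$ clipped to $[0,1]$. By Lemma~\ref{lem:embed}(c), inequality~\eqref{eq:success} implies
\begin{equation}\label{eq:predict}
\E(\tilde h(X_0,X)-y')^2\le1/20 .
\end{equation}
We now fix $B$ and let $n\to\infty$. The dimension satisfies $d\le3n^{4m}$.

\paragraph{Statistical queries.} We use the standard Fourier argument~\cite{BFJKMR94}. A sample of $D_S$ is produced from $(z,z_S)$ by a randomized map that does not depend on $S$. So every query has expectation $\E[A_0(z)+A_1(z)z_S]$, for functions $|A_0|,|A_1|\le1$ that do not depend on $S$. By Parseval's identity, the answer $\E A_0$ is valid at tolerance $\tau$ for all but $\tau^{-2}$ sets $S$.

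Fix the learner's randomness and give it these answers. They are all valid except for $O(d^{3a})$ sets $S$, and the output $h$ does not depend on $S$. Let $\bar h(z)=\E[\tilde h(X_0,X)\mid z]$. The left side of~\eqref{eq:predict} is at least
\[
\E(\bar h(z)-y')^2\ge\big(\tfrac12-\E[\bar h(z)z_S]\big)^2 .
\]
By Parseval's identity again, this is at least $1/16$ for all but $16$ sets $S$. Hence for a uniformly random $S$, the learner succeeds with probability at most $O(n^{12am})/\binom n{14am}=o(1)$.

\paragraph{General algorithms.} Consider the sources of Hypothesis~\ref{hyp:parity} with $\lambda=e^{-m/K}$. Convert each label to $y'\in\{0,1\}$, apply the same randomized map, and run the learner for its allotted time. As usual, that time also bounds the cost of evaluating $h$.

For the first source, the ReLU of Lemma~\ref{lem:fit} has loss at most $4e^{-m/K}$, so~\eqref{eq:predict} holds with probability at least $1/2$. For the second source, the left side of~\eqref{eq:predict} is always at least $1/4$. Constantly many fresh samples tell these cases apart. The total time is $O(d^{a+2})=O(n^{4m(a+2)})=O(n^{\nu k})$, a contradiction. \qed

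\section{Proper Learners (Proof of Theorem~\ref{thm:proper})}

In Section~\ref{sec:main} the outliers served only to control the tails. Against a single ReLU they do more: they force its weights to be nearly sparse and nearly nonnegative. This lets us encode a 2-CSP.

Take a complete 2-CSP with $k$ variables. We may assume that $k$ is large, since otherwise exhaustive search is efficient, and that no relation is empty. Create a block of coordinates $I_j$ indexed by $\Sigma$ for each variable $j$, and a block $I_e$ indexed by $R_e$ for each pair $e$. For $j\in e$ and $i\in I_j\cup I_e$, let $\pi_j(i)\in\Sigma$ be the value that $i$ gives to $j$. For $T\subseteq\Sigma$, let $r^{e,j,T}$ be the indicator vector of
\[
\{i\in I_j:\pi_j(i)\in T\}\ \cup\ \{i\in I_e:\pi_j(i)\notin T\}.
\]
Set $\eta=1/k$ and $M=k$. With probability $1/2$, the distribution $P$ outputs $(x',y')=(0,0)$. Otherwise it picks $e$, $j\in e$ and $T$ uniformly, and outputs $(r^{e,j,T}\circ\xi,\,1)$. By Lemma~\ref{lem:center}, $x'$ is $M$-sub-Gaussian.

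A satisfying assignment selects one coordinate in each block. Its indicator vector $u$ has $\norm{u}\le k$ and meets each $r^{e,j,T}$ in exactly one coordinate. Hence
\begin{equation}\label{eq:complete}
L_P(u,0)\le1/k .
\end{equation}
For the converse, let $\psi(z)=(\sigma(z)-1)^2\ge\min\{1,(z-1)^2\}$. Given a weight vector $w$, define
\[
J^+=\{i:w_i\ge2\eta\},\qquad \Sigma_j=\pi_j(J^+\cap I_j).
\]
The \emph{weight} of a set of coordinates is the sum of $w_i$ over the set.

\begin{lemma}[Decoding one test]\label{lem:decode}
Let $\zeta=k^{-4/5}$, $b\le1/4$ and $j\in e$. Suppose $\E_{T,\xi}\,\psi(b+w^\top(r^{e,j,T}\circ\xi))\le\zeta$. Then $|\Sigma_j|\le Ck^{1/5}$ and $J^+\cap I_e$ has weight at least $1/2$. Moreover, the $i\in J^+\cap I_e$ with $\pi_j(i)\notin\Sigma_j$ have weight at most $1/8$.
\end{lemma}
\begin{proof}
We consider only coordinates in $I_j\cup I_e$. Write $r=r^{e,j,T}$ and $J=\{i:|w_i|\ge2\eta\}$.

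\emph{Few weights are large.} Fix $T$, let $Z=b+w^\top(r\circ\xi)$, and let $\zeta_T=\E_\xi\psi(Z)$. For $\lambda\in[0,1]$ we have $1-\cos(\lambda(Z-1))\le2\psi(Z)$. If $\zeta_T\le1/4$, it follows that
\[
(1-2\zeta_T)^2\le|\E e^{\mathrm i\lambda Z}|^2=\prod_{i:r_i=1}\Big(1-2\eta(1-\eta)\big(1-\cos(\lambda w_i/\eta)\big)\Big).
\]
Thus $\eta\sum_{i:r_i=1}(1-\cos(\lambda w_i/\eta))\le C\zeta_T$. Average over $\lambda$ and use $1-\frac{\sin t}t\ge\frac17\min\{1,t^2\}$. This gives $\sum_{i:r_i=1}\min\{\eta,w_i^2/\eta\}\le C\zeta_T$. Some $T$ has $\zeta_T+\zeta_{\Sigma\setminus T}\le2\zeta$, and the two corresponding vectors $r$ cover $I_j\cup I_e$. Therefore
\[
|J|\le C\zeta/\eta,\qquad\sum_{i\notin J}w_i^2/\eta\le C\zeta .
\]
The terms of $Z$ outside $J$ have mean zero and total variance at most $C\zeta$, and $\sqrt\psi$ is $1$-Lipschitz. So, with $T$ random again, $Z_J=b+\sum_{i\in J}w_ir_i\xi_i$ satisfies $\E\psi(Z_J)\le C\zeta$. Independently of $T$, the set $J$ has no outlier with probability at least $1-C\zeta\ge1/2$. Hence $Y=b+\sum_{i\in J}w_ir_i$ satisfies $\E\psi(Y)\le C\zeta$.

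\emph{Negative weights are negligible.} Let $i\in J\setminus J^+$. Consider the event that $r_i=1$, $Y\ge0$, and $i$ is the only outlier in $J$. Since $\Pr[Y<0]\le C\zeta\le1/4$, this event has probability at least $\eta/8$. On it, $Z_J\ge|w_i|/\eta\ge2$, so $\psi(Z_J)\ge w_i^2/(4\eta^2)$. These events are disjoint, so $\sum_{J\setminus J^+}w_i^2\le C\zeta\eta$. By Cauchy--Schwarz,
\begin{equation}\label{eq:negative}
\sum_{i\in J\setminus J^+}|w_i|\le C\zeta .
\end{equation}

\emph{The two blocks agree.} For $s\in\Sigma$, let $p(s)$ and $p'(s)$ be the weights of the coordinates with $\pi_j(i)=s$ in $J\cap I_j$ and in $J\cap I_e$, respectively. With independent uniform signs $\chi_s$,
\[
Y-1=Y_0+\tfrac12\sum_s\chi_s(p(s)-p'(s)),\qquad Y_0=b-1+\tfrac12\sum_s(p(s)+p'(s)).
\]
Let $V=\E(Y-1)^2=Y_0^2+\frac14\norm{p-p'}_2^2$. Then $\E(Y-1)^4\le3V^2$. By the Paley--Zygmund inequality, $(Y-1)^2\ge V/2$ with probability at least $1/12$. Since $\E\psi(Y)\le C\zeta$, we get $V\le C\zeta$. Consequently, as $k\to\infty$,
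\[
|Y_0|=o(1),\qquad\norm{p-p'}_1\le2\sqrt{|J|V}\le C\zeta/\sqrt\eta=o(1).
\]
The weight of $J^+\cap I_e$ is therefore at least $\sum_sp'(s)\ge1-b-o(1)\ge1/2$. For $s\notin\Sigma_j$ we have $p(s)\le0$, so $\sum_{s\notin\Sigma_j}p'(s)\le\norm{p-p'}_1$. Together with~\eqref{eq:negative}, this proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proper}]
Suppose first that $L_P(w,b)\le\zeta/8$ for some $b$. Then $b\le1/4$. By Markov's inequality, at least half of the pairs $e=\{j,j'\}$ satisfy the hypothesis of Lemma~\ref{lem:decode} at both endpoints. Since $1/2>1/8+1/8$, each such $R_e$ meets $\Sigma_j\times\Sigma_{j'}$. Give each variable $j$ a uniformly random value from $\Sigma_j$, or a fixed value if $\Sigma_j$ is empty. The expected fraction of satisfied relations is $\Omega(k^{-2/5})>k^{-1/2}$. This expectation can be computed from $w$ alone.

Envelopes are continuous, so we can compute from $k$ a value $B$ with $5k^{15}\le\Lambda(B/2)\le6k^{15}$. Run the learner on the embedding of $P$ with $\eps=e^{-B^2}$. If the CSP is satisfiable, then~\eqref{eq:complete} and Lemma~\ref{lem:embed}(b) give $\OPT\le C\omega/k$. With probability at least $1/2$, the output $h$ then has
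\[
L(h)\le(6k^{15})^{1/100}\cdot C\omega/k+e^{-B^2}\le\omega\zeta/8 .
\]
By~\eqref{eq:cluster}, $h(X_0,X)/\theta=\sigma(w^\top x'+b)$, where $w$ is read off from $h$ and $b$ depends only on $(U,G)$. By Lemma~\ref{lem:embed}(c), some value of $b$ has $L_P(w,b)\le\zeta/8$.

We accept if the expectation above exceeds $k^{-1/2}$. This happens with probability at least $1/2$ for a satisfiable CSP, and never for a CSP of value below $k^{-1/2}$. The dimension is at most $(k|\Sigma|)^2+1$, and $B,\eps$ depend only on $k$. This contradicts Fact~\ref{fact:csp} under Gap-ETH. If $\Lambda(t)=2e^{\delta t^2}$, then $B$ and $1/\eps$ are at most $\mathrm{poly}(k)$, so ETH suffices.
\end{proof}

\section{Analysis of the Algorithm (Proof of Theorem~\ref{thm:alg})}

Let $\Lambda_*=\Lambda(2B)\ge2$. In this section $X\lesssim Y$ means $X\le\Lambda_*^{C}\,Y$. Let $\eps'=\eps/\Lambda_*^{C}$, where this last constant is chosen after all others. The algorithm builds a list of candidates.

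\begin{enumerate}
\item Add the constant function $\sigma(\bar y)$, where $\bar y$ is the empirical mean of $y$.
\item For each $\tau\in\{1,1/2,\dots,2^{-\lceil\log_2B\rceil}\}$, do the following.
\begin{enumerate}
\item Apply Fact~\ref{fact:mean} to samples with $y\ge\tau$, obtaining $\hat m$. Let $\vartheta$ be the median of $\hat m^\top x$ over fresh samples with $y\ge\tau$. If too few samples have $y\ge\tau$, choose $\hat m,\vartheta$ arbitrarily.
\item For $R=\R^d$ and for $R=\{x:\hat m^\top x\ge\vartheta\}$, minimize
\begin{equation}\label{eq:lad}
\E\big[\,|y-\ell(x)|\cdot\one\{y\ge\tau,\ x\in R\}\big]
\end{equation}
to within $\eps'$ over $\ell(x)=w^\top x+b$ with $\norm{w}\le2$ and $|b|\le B$. Add $\sigma(\ell)$.
\end{enumerate}
\item Return the candidate with the smallest loss on a fresh sample.
\end{enumerate}

One-dimensional projections of $x$ have second and fourth moments $\lesssim1$. So projected stochastic subgradient descent solves the convex problem~\eqref{eq:lad} in polynomial time, and polynomially many samples estimate all candidate losses to within $\eps'$. Put $\kappa=\OPT+\eps'$. It suffices to show that with probability $2/3$ some candidate has loss $\lesssim\kappa$.

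\paragraph{Coordinates near the threshold.} Write the optimal ReLU as $\sigma(\ell_*)$, where $\ell_*(x)=\norm{w_*}(v^\top x-t)$, $\norm{v}=1$ and $|t|\le B$. Set
\[
T=\max\{t,1\},\qquad p=\varphi(T)/T,\qquad s=T(v^\top x-T).
\]
Then $\ell_*\ge s/T$ whenever $s\ge0$. If $t\ge1$, then $\ell_*=\norm{w_*}s/T$.

Let $g=u^\top x$ for any unit vector $u\perp v$. At $z=(T+s/T,g)$ we have $\norm{z}^2\le4B^2+2s^2/T^2+g^2$, so $\Lambda(\norm{z})\le\Lambda_*e^{s^2/4T^2+g^2/8}$. Also $\varphi(T+s/T)/T=p\,e^{-s-s^2/2T^2}$. Thus~\eqref{eq:class} gives
\begin{equation}\label{eq:density}
\text{the density of $(s,g)$ is at most }\Lambda_*\,p\,e^{-s-g^2/4},\qquad\Pr[s\ge3]\ge p/C .
\end{equation}
Let $A=C_1\sqrt{\ln\Lambda_*}$ for a large constant $C_1$, and let $W(g)$ be the event $\{s\ge-2A(A+|g|)\}$. Integrating~\eqref{eq:density} first over $s$ and then over $g$ gives
\begin{equation}\label{eq:wedge}
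\E\big[(1+s^2+g^2)\one_{W(g)}\big]\le\Lambda_*\,p\,e^{CA^2}\lesssim p .
\end{equation}
Every affine function has the form $\Delta=\alpha_0+\alpha_1s+\alpha_2g$ for some such $g$. We measure its size by $[\Delta]=|\alpha_0|+|\alpha_1|+|\alpha_2|$.

\paragraph{Simplification.} Some nonnegative constant is within squared $L^2$ distance $\lesssim p/T^2$ of $\sigma(\ell_*)$. For $t\ge1$ take zero and use~\eqref{eq:density}. For $t<1$ take $\sigma(\ell_*(0))$, and note that $p/T^2=\varphi(1)$. So the candidate from Step 1 suffices unless
\begin{equation}\label{eq:small}
T^2\kappa\le\Lambda_*^{-C_2}\,p ,
\end{equation}
where the constant $C_2$ is as large as we like. We assume~\eqref{eq:small}. The constants hidden in the next two lemmas do not depend on $C_2$.

Consider the value $\tau\in[1/T,2/T)$ tried by the algorithm. Split the event $\{y\ge\tau\}$ into $\In=\{y\ge\tau,\ \ell_*>0\}$ and $\Out=\{y\ge\tau,\ \ell_*\le0\}$. The residual $|y-\sigma(\ell_*)|$ is at least $1/T$ on $\Out$ and on $\{s\ge3\}\setminus\In$. By Markov's inequality, \eqref{eq:density} and~\eqref{eq:small},
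\begin{equation}\label{eq:inout}
\Pr[\Out]\le T^2\kappa,\qquad\Pr[\In,\ s\ge0]\ge p/C .
\end{equation}
Thus $\Out$ is an arbitrarily small constant fraction of $\{y\ge\tau\}$. Since $p\ge\eps'$, polynomially many samples suffice for Step 2(a).

\begin{lemma}[Localization]\label{lem:local}
With probability at least $3/4$, one of the two sets $R$ satisfies
\[
\Pr[\In,\ x\in R,\ s\ge0]\gtrsim p,\qquad\text{and}\qquad\E[\Delta^2\one_R]\lesssim p\,[\Delta]^2\ \text{ for all affine }\Delta .
\]
\end{lemma}
\begin{proof}
If $T\le2A$, then $T\lesssim1$ and $p\gtrsim1$, so $R=\R^d$ works. Otherwise $T=t$, and $s>0$ on $\In$. By~\eqref{eq:density} and~\eqref{eq:inout}, the conditional density of $(s,g)$ given $\In$ is at most $C\Lambda_*e^{-s-g^2/4}\one\{s>0\}$. Hence $\E[g^2\mid\In]\le C\ln\Lambda_*$ and $\E[s^2\mid\In]\le C\ln^2\Lambda_*$. Now $v^\top x-T=s/T$ and $T^2\ge\ln\Lambda_*$. So given $\In$, the vector $x-Tv$ has second moment at most $C\ln\Lambda_*$ in every direction.

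By Fact~\ref{fact:mean} and the concentration of sample medians, with probability $3/4$ we have
\[
\norm{\hat m-Tv}\le A,\qquad 0.4\le\Pr[\hat m^\top x\ge\vartheta\mid y\ge\tau]\le0.6 .
\]
The second statement and~\eqref{eq:inout} give the first claim for $R=\{\hat m^\top x\ge\vartheta\}$.

Write $\hat m=m_1v+m_2u_1$, where $u_1\perp v$ is a unit vector, $m_1\ge T/2$ and $|m_2|\le A$. With $g_1=u_1^\top x$,
\[
\hat m^\top x-m_1T=m_1s/T+m_2g_1 .
\]
This is at least $-A^2$ on $\In\cap\{|g_1|\le A\}$. By Markov's inequality, that event is at least a $0.9$ fraction of $\{y\ge\tau\}$. Hence $\vartheta\ge m_1T-A^2$, which implies $R\subseteq W(g_1)$. For any other $g$, comparing $|g|$ with $|g_1|$ gives
\[
g^2\one_{W(g_1)}\le g_1^2\one_{W(g_1)}+g^2\one_{W(g)} .
\]
The second claim now follows from~\eqref{eq:wedge}.
\end{proof}

\begin{lemma}[Accuracy of the regression]\label{lem:lad}
For this $R$, let $\ell$ minimize~\eqref{eq:lad} to within $\eps'$. Then $\Delta=\ell-\ell_*$ satisfies $[\Delta]\lesssim\sqrt{\kappa/p}$.
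\end{lemma}
\begin{proof}
The difference $|y-\ell|-|y-\ell_*|$ is at least $|\Delta|-2|y-\sigma(\ell_*)|$ on $\In$, and at least $-|\Delta|$ on $\Out$. Lemma~\ref{lem:local} applied to the constant function gives $\Pr[R]\lesssim p$. Also $\eps'\le\sqrt{\kappa p}$. By Cauchy--Schwarz and~\eqref{eq:inout},
\begin{equation}\label{eq:upper}
\E[|\Delta|\one_{\In}\one_R]\le2\sqrt{\kappa\,\Pr[R]}+\sqrt{T^2\kappa\,\E[\Delta^2\one_R]}+\eps'\lesssim\sqrt{\kappa p}+T\sqrt{\kappa p}\,[\Delta].
\end{equation}

Assume $\Delta\ne0$. We claim that $\Pr[s\ge0,\ |\Delta|\le\delta[\Delta]]\le C\Lambda_*p\sqrt\delta$ for $0<\delta\le1/25$. If $|\alpha_1|$ or $|\alpha_2|$ is at least $\sqrt\delta\,[\Delta]$, integrate~\eqref{eq:density} over the corresponding variable. Otherwise the event forces $s+|g|\ge1/(2\sqrt\delta)$, and we apply~\eqref{eq:density} and Markov's inequality.

Take $\delta=\Lambda_*^{-C}$ and use the first claim of Lemma~\ref{lem:local}. This shows that the left side of~\eqref{eq:upper} is $\gtrsim p\,[\Delta]$. By~\eqref{eq:small}, $T\sqrt{\kappa p}\le\Lambda_*^{-C_2/2}p$. For large $C_2$, the last term of~\eqref{eq:upper} is therefore absorbed into the left side.
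\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
It suffices to show that $\E(\sigma(\ell)-\sigma(\ell_*))^2\lesssim\kappa$. If $t<1$, then $T=1$ and $p=\varphi(1)$, so this is at most $\E\Delta^2\lesssim[\Delta]^2\lesssim\kappa$.

Let $t\ge1$. Lemma~\ref{lem:lad} and~\eqref{eq:small} give $[\Delta]\le1/(2T)$, so $|\Delta|\le(1+|s|+|g|)/(2T)$. When $s<-(1+|g|)$ we have $\ell_*\le-|s|/T\le-|\Delta|$, and both ReLUs vanish. So they differ only on $W(g)$. By~\eqref{eq:wedge}, their squared distance is $\lesssim p\,[\Delta]^2\lesssim\kappa$.
\end{proof}

\section{Conclusion}

We showed that the moderate bias assumption of~\cite{ATV23} is necessary for regular marginals, and that gradient descent has the right dependence on the bias up to the constant in the exponent. The best ratio is determined, up to a polynomial, by how far projections may exceed the Gaussian density at distances of order $B$. We do not determine the degree of that polynomial. For improper learners our exponent also decreases with the running time. It is open whether more time really helps such learners, or whether an absolute exponent holds for them as well.

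\appendix

\section{Dependence of Gradient Descent on the Bias}\label{app:gd}

The guarantee of~\cite{ATV23} is stated for constant $B$. We repeat its argument with the dependence on $B$ made explicit.

\begin{proposition}
Let the marginal lie in $\G(2e^{t^2/8})$, and let $\eps\le1/2$. Run population gradient descent on $L$ with a suitable constant step size. Start from $(\rho_0u,0)$, where $u$ is a uniformly random unit vector and $\rho_0$ depends only on $B$. With probability at least $1/2$, one of the first $e^{O(B^2)}\log(1/\eps)$ iterates has loss at most $e^{O(B^2)}\OPT+\eps$.
\end{proposition}
\begin{proof}
Append a coordinate $1$ to $x$, so that the vector $w$ includes the bias. Let $w_*$ be optimal, and write $\sigma_w=\sigma(w^\top x)$ and $F(w)=\E(\sigma_w-\sigma_{w_*})^2$. Let $C_0$ be an absolute bound on $\norm{\E xx^\top}$. Here $\gtrsim$ hides factors $e^{O(B^2)}$.

The term $\E\sigma_w^2$ of $F$ has a $2C_0$-Lipschitz gradient, and the term $-2\E\sigma_w\sigma_{w_*}$ is concave. Also $\norm{\nabla L-\nabla F}^2\le4C_0\OPT$ by Cauchy--Schwarz. So the step $w'=w-\nabla L(w)/(2C_0)$ satisfies
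\begin{equation}\label{eq:descent}
F(w')\le F(w)-\norm{\nabla F(w)}^2/(4C_0)+\OPT .
\end{equation}

With probability at least $1/2$, the vector $u$ has nonnegative inner product with the optimal weights. Increasing functions of nonnegatively correlated Gaussians have nonnegative covariance. So~\eqref{eq:class} gives $\E\sigma_{(u,0)}\sigma_{w_*}\ge\delta_0$, where $\delta_0=\frac12\E\sigma(g)\,\E\sigma(g-B)\gtrsim1$ for a standard Gaussian $g$. With $\rho_0=\delta_0/C_0$, the initial point has $F\le F(0)-\delta$, where $\delta=\delta_0^2/C_0$.

Suppose $F(w)\le F(0)-\delta$, and let $Z$ be the event that $\sigma_w$ and $\sigma_{w_*}$ are both positive. Then
\[
\delta\le\E[2\sigma_w\sigma_{w_*}-\sigma_w^2]\le\E[\sigma_{w_*}^2\one_Z]\le CB^2\sqrt{\Pr[Z]},
\]
so $\Pr[Z]\gtrsim1$. For every unit vector $v\in\R^{d+1}$ we have $\Pr[|v^\top x|\le\lambda]\le C\sqrt\lambda$, by the same two cases as in Lemma~\ref{lem:lad}. Hence
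\[
\langle\nabla F(w),w-w_*\rangle\ge2\,\E[((w-w_*)^\top x)^2\one_Z]\gtrsim\norm{w-w_*}^2 ,
\]
and $\norm{\nabla F(w)}^2\gtrsim\norm{w-w_*}^2\ge F(w)/C_0$. By~\eqref{eq:descent}, $F$ shrinks by a factor $1-e^{-O(B^2)}$ in each step as long as $F\ge e^{CB^2}\OPT$. In particular, the condition $F\le F(0)-\delta$ persists during this time. Finally, $F(0)\le CB^2$ and $L\le2F+2\OPT$.
\end{proof}

\end{document}
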